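\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SLI}{SL$_{\mathit{ii}}$}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\moves}{\mathbb{A}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\agents}{\mathit{Agts}}
\newcommand{\ap}{\mathit{AP}}
\newcommand{\var}{\mathit{var}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\ltlN}{\mathsf{X}}
\DeclareMathOperator{\ltlF}{\mathsf{F}}
\DeclareMathOperator{\ltlW}{\mathsf{W}}

\title{Which Comparisons of Plays Keep Strategy Logic Decidable?}
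\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper Strategy Logic (HyperSL) extends strategy logic (SL) with formulas that compare several plays.
Beutner and Finkbeiner showed that, without nested state formulas, its model-checking problem is equivalent to that of SL with imperfect information (\SLI), which is undecidable.
In the same setting, with deterministic perfect-recall strategies, we determine which comparisons are responsible.

First, we fix the comparison.
Let $H$ be \emph{any} relation of finite arity on traces that is not a Boolean combination of properties of single traces.
We prove that SL extended with $H$ alone simulates all of \SLI.
For $\omega$-regular $H$, this gives an effective dichotomy: the extension is decidable iff $H$ is $\omega$-recognizable.

Second, we allow all LTL comparisons and fix a \emph{binding pattern}.
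It specifies the nesting of quantifiers, the strategies used in each play, and the plays that may be compared, and it leaves the agents and Boolean connectives free.
We prove that model checking is decidable iff the pattern has no \emph{fork}, a graph condition that can be tested in polynomial time.
Fork-free patterns cover SL, the decidable fragment HyperSL[SPE], and Nash equilibria and dominant strategies for LTL-definable preferences.
For prenex formulas with a single body, we also classify every class given by a fixed quantifier prefix and fixed strategy profiles.
\end{abstract}

\section{Introduction}

Specifications of multi-agent systems often ask how one outcome relates to another.
An agent leaves an equilibrium if a deviation reaches its goal sooner, and a controller keeps a secret if two runs look alike.
Strategy logic (SL) \cite{CHP10,MMPV14} quantifies over strategies and has a decidable model-checking problem, but it judges every play on its own.
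HyperSL \cite{BF24} removes this restriction.
For example,
\begin{equation}\label{eq:dom}
\exists x.\,\forall x'.\,\forall y.\ \big((\neg g_{\pi'})\ltlW g_\pi\big)\big[\pi:(x,y),\ \pi':(x',y)\big]
\end{equation}
says that the first agent has a dominant strategy $x$: whatever the second agent does, no alternative $x'$ reaches $g$ sooner.

\paragraph{Hyperproperties and Imperfect Information}
Beutner and Finkbeiner \cite{BF25} proved that HyperSL and SL with imperfect information (\SLI) \cite{BMMRV21} can encode each other, provided that no state formula is nested in a path formula.
We adopt this restriction throughout.
Both logics are undecidable.

Their encoding of imperfect information uses one particular comparison, namely that equal observations lead to equal actions.
It also uses one particular arrangement of plays, namely two universally chosen plays of the same strategy.
One may hope that other comparisons, or other arrangements, are harmless.
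The known decidable fragment HyperSL[SPE] \cite{BF24} says little about this.
It forbids two plays to share a strategy, so it excludes (\ref{eq:dom}), the usual formula for Nash equilibria, and many formulas of plain SL.
We find the boundary of decidability in both directions.

\paragraph{Restricting the Comparison}
Let SL$[H]$ be SL with one additional relation $H$ on tuples of traces.
Call $H$ \emph{proper} if it is not a Boolean combination of properties of single traces.
We show that \SLI{}, and hence HyperSL, can be encoded into SL$[H]$ for \emph{every} proper $H$ (Theorem~\ref{thm:any}).
The relation need not be regular or definable in any logic, and the encoding depends only on its arity and alphabet.
This is a converse to the observation that imperfect information is a hyperproperty.
For instance, SL becomes undecidable once it can compare the payoffs of two plays, for any payoff function with infinitely many values.
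If $H$ is $\omega$-regular and not proper, then SL$[H]$ is decidable (Corollary~\ref{cor:dich}).

\paragraph{Restricting the Arrangement of Plays}
A decidable logic with a proper comparison must therefore restrict how it is used.
A \emph{binding pattern} lists the blocks of strategy quantifiers, the strategies that occur in each play, and the sets of plays that may be compared.
It defines a fragment of HyperSL in which the agents are arbitrary and all Boolean connectives may be used between blocks.
We prove that this fragment is decidable iff the pattern has no \emph{fork} (Theorems~\ref{thm:dec} and~\ref{thm:fork}).
Informally, a fork gives a comparison two independent ways of querying strategies that were chosen earlier.

The fork-free patterns contain SL and HyperSL[SPE], and they allow compared plays to share strategies, as in (\ref{eq:dom}).
For prenex formulas with one body, we also classify the smaller classes in which the quantifier types and the strategy of every agent are fixed (Theorem~\ref{thm:prefix}).
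In particular, HyperSL[SPE] is not the largest decidable fragment defined by quantification structure, contrary to what is suggested in \cite{BF24}.

\section{Preliminaries}

\paragraph{Concurrent Game Structures}
A concurrent game structure (CGS) is a tuple $\calG=(S,s_0,\moves,\kappa,L)$ with finite sets $S$ of states and $\moves$ of actions, an initial state $s_0$, a transition function $\kappa:S\times\moves^{\agents}\to S$, and a labeling $L:S\to2^{\ap}$.
Unless stated otherwise, the finite sets $\agents$ of agents and $\ap$ of propositions are part of the input.
A strategy is a function $S^+\to\moves$.
One strategy per agent determines a \emph{play}, which starts in $s_0$.
A \emph{history} is a nonempty finite prefix of some play.
Only the values of a strategy on histories matter.

\paragraph{HyperSL}
A \emph{profile} $\vec x$ maps each agent to a strategy variable.
Formulas are given by
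\[
\varphi ::= \psi[\pi_1:\vec x_1,\dots,\pi_m:\vec x_m]\mid\neg\varphi\mid\varphi\land\varphi\mid\exists x.\,\varphi ,
\]
where the \emph{body} $\psi$ is an LTL formula over indexed propositions $a_{\pi_j}$.
A formula of the first kind is an \emph{atom}.
It holds if the plays of the $m$ profiles, read synchronously, satisfy $\psi$.
Negation can be pushed into the bodies, so this is the logic of \cite{BF25}.
We call the path variables $\pi_j$ simply \emph{paths}.

SL is the fragment in which every atom has one path. We write its atoms as $\psi[\vec x]$.
HyperSL[SPE] consists of the prenex formulas with one atom whose prefix splits into $m$ consecutive segments such that $\vec x_j$ uses only variables of the $j$th segment.

\paragraph{\SLI}
An observation $o$ is interpreted by an equivalence $\sim_o$ on $S$.
Two histories satisfy $h\sim_o h'$ if they have the same length and are equivalent at every position.
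An \emph{$o$-strategy} chooses the same action on equivalent histories.
\SLI{} is SL with quantifiers $\exists x^o$ that range over $o$-strategies.
We use two known results.
\begin{itemize}
\item There are computable, truth-preserving translations in both directions between model-checking instances of HyperSL and of \SLI{} \cite{BF25}.
\item Model checking is undecidable for \SLI{} sentences $\exists x_1^{o_1}.\exists x_2^{o_2}.\forall y^{o}.\,\psi[(x_1,x_2,y)]$ in which $\sim_o$ is the identity \cite{PR79,PR90}.
\end{itemize}

\paragraph{Automata}
A relation on infinite words is \emph{$\omega$-regular} if a B\"uchi automaton accepts it when reading the words synchronously.
It is \emph{$\omega$-recognizable} if it is a finite union of products of $\omega$-regular languages.
It is decidable whether an $\omega$-regular relation is $\omega$-recognizable \cite{LS19}.
Monadic second-order logic (MSO) over a full finitely branching tree is decidable, and its formulas translate effectively into nondeterministic parity tree automata \cite{Rab69,GTW02}.
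Alternating parity word automata translate effectively into B\"uchi automata \cite{GTW02}.

\section{Encoding \SLI{} With Any Proper Hyperproperty}\label{sec:any}

Fix a finite set $\ap_0$ of propositions, let $\Sigma=2^{\ap_0}$, and let $H\subseteq(\Sigma^\omega)^k$.
The \emph{trace} of a play $s_0s_1s_2\cdots$ is $(L(s_1)\cap\ap_0)(L(s_2)\cap\ap_0)\cdots$.
We skip $s_0$ because all plays share it.
The logic SL$[H]$ extends SL with atoms $H[\vec x_1,\dots,\vec x_k]$, which hold if the tuple of traces of the $k$ profiles lies in $H$.

\begin{definition}
$H$ is \emph{proper} if it is not a finite Boolean combination of conditions ``the $c$th trace lies in $P$'', where $1\le c\le k$ and $P\subseteq\Sigma^\omega$ is arbitrary.
\end{definition}

For traces $u,v$, write $u\equiv v$ if exchanging $u$ and $v$ in one coordinate of a tuple never changes membership in $H$.
This is an equivalence relation.
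We need only one consequence of properness.

\begin{lemma}\label{lem:limit}
$H$ is proper iff $\equiv$ has infinitely many classes.
In that case, there is a trace $u^*$ each of whose finite prefixes has extensions in infinitely many classes.
\end{lemma}
\begin{proof}
Replacing one coordinate at a time shows that $H$ is a union of products of classes.
So $H$ is not proper if there are finitely many classes.
Conversely, if $H$ is a Boolean combination of conditions on $P_1,\dots,P_r$, then traces that lie in the same sets $P_j$ are equivalent.
Finally, if a finite word has extensions in infinitely many classes, then so does one of its one-letter extensions.
This defines $u^*$ letter by letter.
\end{proof}

The idea of the encoding is to use the classes of $\equiv$ as colors.
We allow a play to leave the game at any history, after which a strategy $z$ completes its trace.
In this way, $z$ colors all histories, and $H$ can test whether two colors are equal.
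A formula will force the color classes to be the classes of $\sim_o$.

\paragraph{The Extended Game Structure}
Let $\calG$ be a CGS with observations. After renaming, it does not use the propositions in $\ap_0$.
We define a CGS $\calG^+$ with four new agents $\mathsf w,\mathsf t,\mathsf e_1,\mathsf e_2$.
An action consists of a \emph{move} in $\moves$, a \emph{letter} in $\Sigma$, and a \emph{bit}.
Agent $\mathsf e_j$ \emph{signals} if its bit differs from the bit of $\mathsf w$.
There are three kinds of states:
\begin{itemize}
\item \emph{running} states $(s,\sigma)\in S\times\Sigma$, labeled by $L(s)\cup\sigma\cup\{\mathit{at}_s\}$;
\item \emph{stopped} states $\langle\alpha,\sigma\rangle\in\moves\times\Sigma$, labeled by $\sigma\cup\{\mathit{stop},\mathit{act}_\alpha\}$;
\item a sink labeled by $\{\mathit{early}\}$.
\end{itemize}
The initial state is $(s_0,\emptyset)$.
From a running state $(s,\sigma)$, the play continues as follows.
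\begin{itemize}
\item If $\mathsf e_2$ signals, it goes to the stopped state given by the move and letter of $\mathsf t$.
\item If only $\mathsf e_1$ signals, it goes to the sink.
\item Otherwise, it goes to $(\kappa(s,\vec\alpha),\sigma')$, where $\vec\alpha$ are the moves of the old agents and $\sigma'$ is the letter of $\mathsf w$.
\end{itemize}
From a stopped state, it always goes to the stopped state given by the move and letter of $\mathsf t$.

We reserve a strategy variable $b$.
In the profile $(\vec y;e,e';z)$, the old agents play $\vec y$, and $\mathsf e_1,\mathsf e_2,\mathsf t,\mathsf w$ play $e,e',z,b$, respectively.
Fix a strategy for $b$.
Every history $h$ of $\calG$ then has a unique \emph{lift} $\hat h$: the sequence of running states over $h$ that begins with $(s_0,\emptyset)$ and whose further letters are chosen by $b$.
A strategy $f$ of $\calG^+$ induces a strategy $\bar f$ of $\calG$, where $\bar f(h)$ is the move of $f(\hat h)$.
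Lifting is injective, so every strategy of $\calG$ is induced in this way.

\paragraph{Pointers and Colors}
A \emph{pointer} is a tuple $P=(\vec y,e)$ of variables.
We write $P{\cdot}z$ for the profile $(\vec y;e,e;z)$.
Its play follows the lift of the play induced by $\vec y$ until $e$ first signals.
If this happens at $\hat h$, we say that $P$ \emph{points to} $h$.
This does not depend on $z$, and a pointer can point to any history.

If $P$ points to $h$, the play of $P{\cdot}z$ consists of $\hat h$ followed by stopped states that are chosen by $z$ alone.
Its trace therefore depends only on $b$, $z$, and $h$. We denote it by $\mathit{col}_z(h)$.
Define
\begin{align*}
\mathit{root}(P)&:=(\ltlN\mathit{stop})[P{\cdot}b],\\
\mathit{last}_s(P)&:=\big(\ltlF(\mathit{at}_s\land\ltlN\mathit{stop})\big)[P{\cdot}b],\\
\mathit{val}_\alpha(P,x)&:=\big(\ltlF(\neg\mathit{stop}\land\ltlN\mathit{act}_\alpha)\big)[P{\cdot}x].
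\end{align*}
These say that $P$ points to a history $h$ such that, respectively, $h=s_0$, $h$ ends in $s$, and $\bar x(h)=\alpha$.

Let $\vec v_j$ be the profile in which all agents, including $\mathsf w$, play a fresh variable $v_j$.
Nobody signals in its play, and $v_j$ can produce any trace.
Define
\[
\mathit{same}_z(P,P'):=\forall v_1,\dots,v_k.\ \bigwedge_{c=1}^k\Big(H[\vec v_1,\dots,P{\cdot}z,\dots,\vec v_k]\leftrightarrow H[\vec v_1,\dots,P'{\cdot}z,\dots,\vec v_k]\Big),
\]
where the pointer profile replaces $\vec v_c$.
If $P,P'$ point to $h,h'$, this formula holds iff $\mathit{col}_z(h)\equiv\mathit{col}_z(h')$.

For pointers $P=(\vec y,e)$ and $Q=(\vec y,e')$ with the same $\vec y$, define
\begin{align*}
\mathit{less}(e,e')&:=(\ltlF\mathit{early})[(\vec y;e,e';b)],\\
\mathit{succ}(P,Q)&:=\mathit{less}(e,e')\land\forall e''.\ \neg\big(\mathit{less}(e,e'')\land\mathit{less}(e'',e')\big).
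\end{align*}
The first formula says that $e$ signals strictly before any signal of $e'$ along the lifted play.
The first signal of $e''$ can be placed at any time.
Hence $\mathit{succ}(P,Q)$ holds iff $P$ points to some $h$ and $Q$ points to some $hs$ with $s\in S$.
All such pairs of histories can be obtained.

\paragraph{Enforcing an Observation}
Let $P,Q$ share their first component, and likewise $P',Q'$.
Define
\begin{align*}
\mathit{obs}_o(z):={}&\forall P,Q,P',Q'.\ \big(\mathit{succ}(P,Q)\land\mathit{succ}(P',Q')\big)\to\Big[\big(\mathit{root}(P)\to\neg\mathit{same}_z(P,Q')\big)\land{}\\
&\qquad\Big(\mathit{same}_z(Q,Q')\leftrightarrow\big(\mathit{same}_z(P,P')\land\textstyle\bigvee_{s\sim_o s'}(\mathit{last}_s(Q)\land\mathit{last}_{s'}(Q'))\big)\Big)\Big].
\end{align*}

\begin{lemma}\label{lem:obs}
The formula $\mathit{obs}_o(z)$ holds iff, for all histories $h,h'$ of $\calG$,
\begin{equation}\label{eq:col}
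\mathit{col}_z(h)\equiv\mathit{col}_z(h')\iff h\sim_o h'.
\end{equation}
If $H$ is proper, there is a strategy for $b$ such that, for every $o$, some $z$ satisfies $\mathit{obs}_o(z)$.
\end{lemma}
\begin{proof}
The formula states two conditions on the equivalence on the left of (\ref{eq:col}).
First, $s_0$ is equivalent to no longer history.
Second, $hs$ and $h's'$ are equivalent iff $h$ and $h'$ are equivalent and $s\sim_o s'$.
The relation $\sim_o$ satisfies both.
By induction on the length of the shorter history, it is the only equivalence that does.

Now let $b$ write the trace $u^*$ of Lemma~\ref{lem:limit}.
Enumerate the countably many $\sim_o$-classes of histories as $K_0,K_1,\dots$.
All histories in $K_j$ have the same number $\ell_j$ of transitions.
Choose a trace $u_j$ that shares its first $\ell_j$ letters with $u^*$ and is not equivalent to any of $u_0,\dots,u_{j-1}$.
This is possible by the choice of $u^*$.
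For $h\in K_j$, let $z$ play the letter $u_j(\ell_j+r)$ on every sequence that consists of $\hat h$ and $r\geq0$ stopped states, where letters are numbered from $0$.
This is well defined, because such a sequence determines $h$ and $r$.
Then $\mathit{col}_z(h)=u_j$ for all $h\in K_j$, which gives (\ref{eq:col}).
\end{proof}

\paragraph{The Translation}
As in \cite{BF25}, we guard each quantifier with a uniformity condition.
Take a fresh variable $z_o$ for each observation and put
\[
\mathit{uni}_o(x):=\forall P,P'.\ \mathit{same}_{z_o}(P,P')\to\bigwedge_{\alpha\neq\alpha'}\neg\big(\mathit{val}_\alpha(P,x)\land\mathit{val}_{\alpha'}(P',x)\big).
\]
If $\sim_o$ is the identity, we use the guard \emph{true} instead.
The translation $\tr{\cdot}$ commutes with the Boolean connectives and satisfies
\[
\tr{\psi[\vec x]}:=\psi[(\vec x;b,b;b)],\qquad \tr{\exists x^o.\,\varphi}:=\exists x.\ \mathit{uni}_o(x)\land\tr{\varphi}.
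\]
Finally, let $\varphi^+:=\exists b.\,\exists(z_o)_o.\ \bigwedge_o\mathit{obs}_o(z_o)\land\tr{\varphi}$.
Both $\calG^+$ and $\varphi^+$ are computable, and they depend on $H$ only through $\ap_0$ and $k$.

\begin{theorem}\label{thm:any}
Let $H$ be proper.
An \SLI{} sentence $\varphi$ holds in $(\calG,\{\sim_o\}_o)$ iff the SL$[H]$ sentence $\varphi^+$ holds in $\calG^+$.
Hence model checking for \SLI{} and for HyperSL reduces to model checking for SL$[H]$.
The latter is undecidable already for prenex sentences with prefix $\exists^*\forall^*\exists^*$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:obs}, there are strategies for $b$ and the $z_o$ that satisfy all formulas $\mathit{obs}_o(z_o)$.
Fix any such strategies.
A pointer that points to no history falsifies every $\mathit{val}_\alpha$.
So, by (\ref{eq:col}), $\mathit{uni}_o(x)$ holds iff $\bar x$ is an $o$-strategy.

We claim that a translated subformula holds under an assignment iff the original subformula holds under the induced assignment.
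For an atom, nobody signals in the play of $(\vec x;b,b;b)$, so this play is the lift of the original play.
For a quantifier, $f\mapsto\bar f$ maps the strategies that satisfy $\mathit{uni}_o$ onto the $o$-strategies.
The Boolean cases are immediate.
This proves the first statement, and the reduction from HyperSL follows by \cite{BF25}.

The formulas $\mathit{same}$ and $\mathit{succ}$ have universal prenex forms.
Therefore $\mathit{obs}_o$ and $\mathit{uni}_o$ have $\forall^*\exists^*$ prenex forms.
The undecidable \SLI{} sentences from the preliminaries thus translate to $\exists^*\forall^*\exists^*$ sentences.
\end{proof}

\begin{corollary}\label{cor:dich}
For $\omega$-regular $H$, model checking SL$[H]$ is decidable iff $H$ is not proper, iff $H$ is $\omega$-recognizable.
It is decidable which case holds.
\end{corollary}
\begin{proof}
If $H$ is proper, it is not $\omega$-recognizable and Theorem~\ref{thm:any} applies.
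Otherwise, $\equiv$ has finitely many classes.
It is $\omega$-regular, by closure under Boolean operations and projection.
Every nonempty $\omega$-regular language contains an ultimately periodic word, and the class of such a word is $\omega$-regular.
Removing one class at a time from $\Sigma^\omega$ shows that all classes are $\omega$-regular.
So $H$ is $\omega$-recognizable, and each $H$-atom is a Boolean combination of single-path atoms with $\omega$-regular bodies.
Such formulas are decidable (see Example~\ref{ex:free} and Theorem~\ref{thm:dec}).
The last claim follows from \cite{LS19}.
\end{proof}

\begin{example}
Let $p:\Sigma^\omega\to\mathbb R\cup\{\pm\infty\}$ have infinite range, and let $H=\{(u,v)\mid p(u)\le p(v)\}$.
If $p(u)<p(v)$, then $(u,u)\in H$ and $(v,u)\notin H$, so $u\not\equiv v$.
Thus $H$ is proper.
This covers the time needed to reach a goal, as well as mean payoffs and discounted sums with nonconstant weights.
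Equality of traces, and equality from some point on, are also proper.
\end{example}

\paragraph{Encoding Size}
The structure $\calG^+$ does not depend on $\varphi$ and has $(|S|+|\moves|)\cdot|\Sigma|+1$ states.
The size of $\varphi^+$ is polynomial in $k$ and the size of the \SLI{} instance.

\section{Model Checking Fork-Free Patterns}\label{sec:dec}

We now allow arbitrary bodies and restrict the way in which plays are built.

\begin{definition}
A \emph{binding pattern} $\calP$ consists of
\begin{itemize}
\item disjoint finite sets $X_1,\dots,X_n$ of strategy variables, with union $X$;
\item a finite set $\calV$ of paths, each with a nonempty set $\var(\pi)\subseteq X$;
\item a family of subsets of $\calV$, called \emph{comparisons}, that contains all singletons.
\end{itemize}
No two paths may have the same singleton as $\var(\pi)$, since they would always denote the same play.
The variables in $X_i$ have \emph{level} $i$.
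The level of a path is the largest level of its variables.
\end{definition}

An \emph{instance} of $\calP$ consists of a CGS over any set of agents, one profile $\vec x_\pi$ with range $\var(\pi)$ for each path, and a sentence in the set $\Phi_1$ defined as follows.
The set $\Phi_{n+1}$ contains the Boolean combinations of atoms $\psi[\pi:\vec x_\pi]_{\pi\in C}$, where $C$ is a comparison.
For $i\le n$, the set $\Phi_i$ contains the Boolean combinations of formulas $\exists X_i.\,\varphi$ with $\varphi\in\Phi_{i+1}$.
In particular, a block may be quantified universally, and a quantifier may be vacuous.

\paragraph{Forks}
For $1\le i\le n+1$, we define an undirected graph $\Gamma_i$.
Its vertices are the variables and paths of level at least $i$, all comparisons, and a vertex $\top$ that represents the variables of level below $i$.
A path is adjacent to its variables of level at least $i$ and to the comparisons that contain it.
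It is adjacent to $\top$ if it has a variable of level below $i$.
There are no other edges.

\begin{definition}
A \emph{fork at level $i$} consists of a comparison $C$ that contains a path of level $i$, and two walks from $C$ to $\top$ in $\Gamma_i$ that have no path of level $i$ in common.
A pattern is \emph{fork-free} if it has no fork at any level.
\end{definition}

The two walks may share all other vertices, and they may coincide if they visit no path of level $i$.
Give the paths of level $i$ capacity one and all other vertices unbounded capacity.
By Menger's theorem, the two walks exist iff $C$ cannot be separated from $\top$ by deleting at most one path of level $i$.
So fork-freeness can be tested in polynomial time.

\begin{example}\label{ex:free}
\emph{(a)} If all comparisons are singletons, there is no fork, since every walk from $\{\pi\}$ begins with $\pi$.
Every SL sentence fits such a pattern: rename its variables apart and give each its own level, in order of appearance.

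\emph{(b)} The existence of a Nash equilibrium is expressed by
\[
\exists x_1,\dots,x_r.\ \forall y.\ \bigwedge_{j=1}^r\psi_j\big[\pi_0:\vec x,\ \pi_j:\vec x[j\mapsto y]\big],
\]
where $\psi_j$ says that agent $j$ does not prefer $\pi_j$ to $\pi_0$ \cite{BF24}.
In $\Gamma_1$, the vertex $\top$ is isolated.
In $\Gamma_2$, every walk from $\{\pi_0,\pi_j\}$ begins with $\pi_j$.
So there is no fork.
The same argument applies, for any number of levels, whenever each comparison has at most one path of level above $1$.

\emph{(c)} Formula (\ref{eq:dom}) is fork-free, because every walk to $\top$ in $\Gamma_2$ passes through $\pi$.
HyperSL[SPE] is fork-free as well (Section~\ref{sec:prefix}).

\emph{(d)} The formula $\exists x.\forall y,y'.\,\psi[\pi:(x,y),\pi':(x,y')]$ has a fork at level $2$.
This is the arrangement that expresses uniformity in \cite{BF25}.
\end{example}

\paragraph{Trees and Words}
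Fix an instance of a fork-free pattern.
We work in MSO over the full tree $T=s_0S^*$, in which a strategy for $x$ is a labeling $f_x:T\to\moves$.
The \emph{record} of a path $\pi$ is the infinite word over $S\times\moves^{\var(\pi)}$ that lists, at each time, the current state and the action of each variable.

Let $\mathit{legal}(w_\pi)$ say that the word $w_\pi$ starts in $s_0$ and follows $\kappa$ under the profile $\vec x_\pi$.
Let $\mathit{agree}(f_x,w_\pi)$ say that, at each time, the action listed for $x$ is the value of $f_x$ on the states listed so far.
The record is the unique legal word that agrees with $f_x$ for all $x\in\var(\pi)$.

A word can be stored in $T$ in two ways.
It is stored \emph{horizontally} if its $t$th letter labels every node of depth $t$.
A legal word is stored \emph{vertically} if its letters label the branch given by its own states.
The conditions $\mathit{legal}$ and $\mathit{agree}$ are MSO-definable in both representations.
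MSO can quantify over vertical legal words.
By running an automaton along a branch, it can also evaluate any $\omega$-regular relation between several horizontal words and at most one vertical word.
We cannot quantify over horizontal words within MSO.
For this we use the following form of narrowing \cite{KV99}.

\begin{lemma}\label{lem:narrow}
If all free variables of an MSO formula over $T$ are interpreted by horizontal words, then the formula defines an effectively $\omega$-regular relation on these words.
\end{lemma}
\begin{proof}
Translate the formula into a nondeterministic parity tree automaton.
In its acceptance game, one player picks transitions and the other picks directions.
On a horizontal input, the label read in round $t$ does not depend on the directions.
The game is therefore the acceptance game of an alternating parity word automaton.
\end{proof}

\paragraph{Decomposing a Level}
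Fix $i\le n$.
The \emph{core} $R$ of $\Gamma_i$ consists of the vertices $v$ with the following property: for every set $Z$ of at most one path of level $i$ with $v\notin Z$, some walk from $v$ to $\top$ avoids $Z$.
Note that $\top\in R$.
A \emph{piece} is a connected component of $\Gamma_i-R$.

\begin{lemma}\label{lem:core}
\emph{(a)} No comparison in $R$ contains a path of level $i$.

\emph{(b)} A piece $U$ has at most one neighbor in $R$. If it exists, this neighbor is a path $\pi_U$ of level $i$.
\end{lemma}
\begin{proof}
Part (a) is fork-freeness, in the form given by Menger's theorem.
For (b), let $v\in U$ be adjacent to $r\in R$, and let $Z$ witness that $v\notin R$.
If $r\notin Z$, there would be a walk from $v$ through $r$ to $\top$ that avoids $Z$.
So $Z=\{r\}$. Thus $r$ is a path of level $i$ that separates $v$ from $\top$.
If $U$ had a second neighbor $r'\in R$, we could walk from $v$ through $U$ to $r'$, and from there to $\top$, without visiting $r$.
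This is a contradiction.
\end{proof}

\paragraph{Eliminating a Block}
We will use horizontal words in the pieces and vertical words in the core.
Call an MSO formula \emph{local} to a component $K$ of $\Gamma_i-\top$ if each of its free variables is
\begin{itemize}
\item $f_x$, for a variable $x$ of level below $i$ that occurs in a path of $K$, or
\item $w_\pi$, for a path $\pi$ of level below $i$ that is a member of a comparison of $K$.
\end{itemize}
Given strategies for the variables of level below $i$, we interpret each such $w_\pi$ as the horizontally stored record of $\pi$.

\begin{lemma}\label{lem:elim}
Every formula in $\Phi_i$ is effectively equivalent to a Boolean combination of MSO formulas, each of which is local to a component of $\Gamma_i-\top$.
\end{lemma}
\begin{proof}
We use downward induction on $i$.
For $i=n+1$, an atom over $C$ is an $\omega$-regular condition on the records of the paths in $C$.
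It is therefore expressed by a formula local to $\{C\}$.

For $i\le n$, it suffices to treat $\exists X_i.\,\varphi$ with $\varphi\in\Phi_{i+1}$.
Apply the induction hypothesis, pass to disjunctive normal form, and distribute the quantifier.
We may then assume that $\varphi$ is a conjunction $\bigwedge_K\theta_K$, where $K$ ranges over the components of $\Gamma_{i+1}-\top$ and $\theta_K$ is local to $K$.
With $\pi$ ranging over the paths of level $i$, we must express
\begin{equation}\label{eq:step}
\exists(f_x)_{x\in X_i}.\ \exists(w_\pi)_\pi.\ \bigwedge_\pi\Big(\mathit{legal}(w_\pi)\land\bigwedge_{x\in\var(\pi)}\mathit{agree}(f_x,w_\pi)\Big)\land\bigwedge_K\theta_K .
\end{equation}
Here the $w_\pi$ range over words, so (\ref{eq:step}) is not yet an MSO formula.

Each $K$ is connected in $\Gamma_i$ and contains no path of level $i$.
By Lemma~\ref{lem:core}(b), it lies entirely in $R$ or entirely in one piece.
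Moreover, locality has two consequences in $\Gamma_i$.
If $\theta_K$ mentions a variable or path of level $i$, then that vertex is adjacent to $K$.
If $\theta_K$ mentions a strategy of level below $i$, then $\top$ is adjacent to $K$.

\emph{The pieces.}
Assign to a piece $U$ the conjuncts $\theta_K$ with $K\subseteq U$, and the conjuncts $\mathit{legal}$ and $\mathit{agree}$ that mention a variable or path in $U$.
By the preceding paragraph and Lemma~\ref{lem:core}(b), the following hold.
No conjunct is assigned to two pieces.
The variables and paths of $U$ occur only in conjuncts assigned to $U$.
Apart from these, the conjuncts assigned to $U$ mention only $w_{\pi_U}$ and records of level below $i$.
In particular, they mention no strategy from outside $U$.

Take the conjunction of these conjuncts, store all words horizontally, and existentially quantify the $f_x$ with $x\in X_i\cap U$.
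All remaining free variables are words, so Lemma~\ref{lem:narrow} gives an $\omega$-regular relation.
Project away the words $w_\pi$ with $\pi\in U$.
The result is an $\omega$-regular relation $\chi_U$ between records of level below $i$ and, if $\pi_U$ exists, the word $w_{\pi_U}$.
In (\ref{eq:step}), replace the quantifiers and conjuncts of $U$ by $\chi_U$.

\emph{The core.}
The remaining conjuncts are the relations $\chi_U$, some conditions $\mathit{legal}$ and $\mathit{agree}$, and the formulas $\theta_K$ with $K\subseteq R$.
By Lemma~\ref{lem:core}(a) and locality, these $\theta_K$ mention no record of level $i$.
So every remaining conjunct mentions at most one record of level $i$.
We can therefore store all these records vertically, which turns (\ref{eq:step}) into an MSO formula.

\emph{Locality.}
Each remaining conjunct comes from a single component $N$ of $\Gamma_i-\top$, namely the one that contains its $U$, $\pi$, or $K$.
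The variables and paths of level $i$ that it mentions lie in $N$.
Hence the existential quantifiers distribute, and we obtain a conjunction with one formula for each $N$.
Every free variable of this formula comes from some $\mathit{agree}(f_x,w_\pi)$ with $\pi\in N$, or from some $\theta_K$ with $K\subseteq N$.
So the formula is local to $N$.
\end{proof}

\begin{theorem}\label{thm:dec}
There is an algorithm that decides all instances of all fork-free patterns.
It also applies if the bodies are given by B\"uchi automata.
\end{theorem}
\begin{proof}
For $i=1$, Lemma~\ref{lem:elim} yields an MSO sentence over $T$, whose truth is decidable.
The proof used only that bodies are $\omega$-regular.
\end{proof}

\section{Encoding Tilings Into Forks}\label{sec:fork}

\paragraph{Tilings}
A tiling system has a finite set $D$ of tiles and a set of forbidden triples $(d,t,t')$ with $d\in\{(1,0),(0,1)\}$ and $t,t'\in D$.
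A \emph{tiling} is a map $\tau:\nat^2\to D$ such that no triple $(d,\tau(c),\tau(c+d))$ is forbidden.
It is undecidable whether a tiling exists \cite{Ber66}.

Let $\Bad$ consist of the forbidden triples and all $(\mathbf 0,t,t')$ with $t\ne t'$, where $\mathbf 0=(0,0)$.
A \emph{violation} of two maps $\tau_1,\tau_2:\nat^2\to D$ is a pair $(c,d)$ with $(d,\tau_1(c),\tau_2(c+d))\in\Bad$.
There is no violation iff $\tau_1$ and $\tau_2$ are the same tiling.

The \emph{code} of a cell $(a_1,a_2)\in\nat^2$ is the word of length $\max(a_1,a_2)+1$ over the subsets of $\{m^1,m^2\}$ in which the \emph{mark} $m^r$ occurs exactly at position $a_r$.
No code is a proper prefix of another.
Suppose that $\pi$ and $\pi'$ spell the codes of $c$ and $c'$, starting at the same time.
Then $c'=c+(d_1,d_2)$ iff, for $r=1,2$, the first $m^r$ on $\pi'$ comes exactly $d_r$ steps after the first $m^r$ on $\pi$.
For fixed $(d_1,d_2)$, this is an LTL property.

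\paragraph{The Profiles}
Let $(C,W_1,W_2)$ be a fork at level $i$.
We may assume that neither walk repeats a vertex.
Every second vertex of a walk is a path, and successive paths are linked by a variable or a comparison.
Let $\pi_0\in C$ have level $i$. By symmetry, we may assume that $\pi_0$ is not on $W_2$.
Let $\Pi_1$ contain $\pi_0$ and the paths on $W_1$, and let $\Pi_2$ contain the paths on $W_2$.
No path of level $i$ lies in both sets.
For $j=1,2$, let $x_j$ be a variable of level below $i$ of the last path on $W_j$.

For each $j$, we use three agents: two \emph{$j$-drivers} and a \emph{$j$-reader}.
In the profile of $\pi\in\Pi_j$, the $j$-drivers play variables of level at least $i$.
We choose them so that each of the at most two variables next to $\pi$ on $W_j$ is played by a $j$-driver.
In the profile of the last path on $W_j$, the $j$-reader plays $x_j$.
A further agent, the \emph{selector}, plays a variable of largest level in each profile.
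All other entries of $\vec x_\pi$ are arbitrary members of $\var(\pi)$.
Finally, we add agents until each $\vec x_\pi$ has range $\var(\pi)$ and the profiles are pairwise distinct.
This is possible because no two paths have the same singleton as their set of variables.

\paragraph{The Game Structure}
An action consists of a name in $X$, a number in $\{1,2\}$, a set of marks, and a tile.
The structure has an initial state, two disjoint \emph{zones}, and a failure sink.
The first transition depends on the names played by the agents.
\begin{itemize}
\item If they form the profile of a path $\pi$ of level $i$, the play enters zone $2$ if $\pi\in\Pi_2$, and zone $1$ otherwise.
\item If they form the profile of a path of level above $i$, it enters the zone given by the selector's number.
\item Otherwise, it fails.
\end{itemize}
Each zone has a single entry state.
In zone $j$, the two $j$-drivers must play the same marks and must not repeat a mark; otherwise the play fails.
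The state stores only $j$, the marks seen so far, and the marks just played.
Once both marks have been seen, the next transition leads to a sink that shows the tile of the $j$-reader.
The labels show all stored information.

For each cell $c$, there is thus a unique history $h_j(c)$ that enters zone $j$ and spells the code of $c$.
A play \emph{reaches} $c$ if it has $h_1(c)$ or $h_2(c)$ as a prefix.
A strategy \emph{aims at $c$ in zone $j$} if it plays the marks of this code along $h_j(c)$.
It aims at no more than one cell per zone.
A play that enters zone $j$ reaches $c$ iff the strategies of both $j$-drivers aim at $c$ in that zone.

\paragraph{The Formula}
Write $\exists X_{<i}$ and $\exists X_{>i}$ for the sequences of blocks before and after $X_i$.
Let $\mathit{in}_j$ say that all paths in $\Pi_j$ enter zone $j$.
Let $\mathit{read}_j(d,t)$ be obtained by applying $\exists X_{>i}$ to the conjunction of these conditions:
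\begin{enumerate}
\item $\mathit{in}_j$ holds, and every path in $\Pi_j\cup\{\pi_0\}$ reaches a cell;
\item the cell of the first path on $W_j$ is the cell of $\pi_0$ plus $d$;
\item successive paths on $W_j$ that are linked by a comparison reach the same cell;
\item the last path on $W_j$ ends in a sink that shows $t$.
\end{enumerate}
Conditions 1 and 4 use singleton comparisons, condition 2 uses $C$, and condition 3 uses the comparisons on $W_j$.
So the following sentence belongs to $\Phi_1$:
\begin{equation}\label{eq:tile}
\exists X_{<i}.\ \Big[\Big(\exists X_i.\bigwedge_{j=1,2}\exists X_{>i}.\,\mathit{in}_j\Big)\land\neg\exists X_i.\bigvee_{(d,t,t')\in\Bad}\big(\mathit{read}_1(\mathbf 0,t)\land\mathit{read}_2(d,t')\big)\Big].
\end{equation}

\begin{theorem}\label{thm:fork}
Model checking the instances of a binding pattern is decidable iff the pattern is fork-free.
\end{theorem}
\begin{proof}
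By Theorem~\ref{thm:dec}, it suffices to show that (\ref{eq:tile}) holds iff a tiling exists.
Fix strategies for $X_{<i}$, and let $\tau_j(c)$ be the tile that $x_j$ plays at $h_j(c)$.
We claim that, if the first conjunct of (\ref{eq:tile}) holds, then the second holds iff $\tau_1,\tau_2$ have no violation.

Suppose that some strategies for $X_i$ satisfy $\mathit{read}_1(\mathbf 0,t)\land\mathit{read}_2(d,t')$ with $(d,t,t')\in\Bad$.
The play of $\pi_0$ does not depend on $X_{>i}$, so both formulas refer to the same cell $c$ of $\pi_0$.
Consider witnesses for $\mathit{read}_j$.
Successive paths on $W_j$ that are linked by a variable reach the same cell, since both enter zone $j$ and have a $j$-driver that plays this variable.
With condition 3, all paths on $W_j$ reach the same cell.
Conditions 2 and 4 now give $t=\tau_1(c)$ and $t'=\tau_2(c+d)$.
So $(c,d)$ is a violation.

Conversely, let $(c,d)$ be a violation.
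Take witnesses for the first conjunct: strategies for $X_i$ and, for each $j$, strategies for $X_{>i}$.
Keep their actions at $s_0$, and redefine them elsewhere so that they all aim at $c$ in zone $1$ and at $c+d$ in zone $2$.
This preserves $\mathit{in}_j$.
The path $\pi_0$ now reaches $c$.
Under the $j$th choice for $X_{>i}$, all paths of $\Pi_j$ reach $c$ if $j=1$, and $c+d$ if $j=2$.
Hence $\mathit{read}_1(\mathbf 0,\tau_1(c))$ and $\mathit{read}_2(d,\tau_2(c+d))$ hold, which proves the claim.

By the claim, (\ref{eq:tile}) implies that a tiling exists.
Given a tiling $\tau$, let all variables play their own names at $s_0$, and let $x_j$ play the tile $\tau(c)$ at $h_j(c)$.
This is possible even if $x_1=x_2$, since the zones are disjoint.
The formula $\mathit{in}_j$ holds when the variables in $X_{>i}$ choose the number $j$.
So the first conjunct holds, and by the claim so does the second.
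\end{proof}

\section{Classifying Prefix Classes}\label{sec:prefix}

The last reduction chooses its own agents and quantifies some blocks more than once.
For formulas with one body, we can do without both freedoms.

A \emph{prefix class} fixes a set of agents, a prefix $Q_1X_1\cdots Q_nX_n$ of nonempty blocks with alternating quantifiers, and pairwise distinct profiles $(\vec x_\pi)_{\pi\in\calV}$ that together use every variable.
An instance consists of a CGS over these agents and a sentence $Q_1X_1\cdots Q_nX_n.\,\psi[\pi:\vec x_\pi]_{\pi\in\calV}$.
Every prenex sentence with one atom has this form after merging equal profiles and deleting unused variables.

Let $\lo(\pi)$ and $\hi(\pi)$ be the least and the largest level of a variable of $\pi$.
Two distinct paths $\pi,\pi'$ \emph{overlap} if $\lo(\pi)<\hi(\pi')$ and $\lo(\pi')<\hi(\pi)$.
No paths overlap in HyperSL[SPE], since there $\hi(\pi_j)\le\lo(\pi_{j+1})$.
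None overlap in (\ref{eq:dom}) either.

\begin{lemma}\label{lem:overlap}
If two paths overlap, there are distinct paths $\pi,\pi'$ and a level $a$ such that
\begin{enumerate}
\item[(A)] $\lo(\pi)=\lo(\pi')=a$ and $\hi(\pi)=\hi(\pi')=a+1$, or
\item[(B)] $\pi$ has a variable of level $a$, $\pi'$ has one of level $a+1$, and $\hi(\pi)\ge a+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that, for some $\pi$, another path has a variable of a level $j$ with $\lo(\pi)<j<\hi(\pi)$.
Let $a$ be the largest level below $j$ of a variable of $\pi$.
If $a+1=j$, we have (B).
Otherwise, $X_{a+1}$ contains no variable of $\pi$. Its variables then lie on other paths, and we have (B) again.

If there is no such $\pi$, take overlapping paths $\pi,\pi'$.
Then $\lo(\pi)<\lo(\pi')$ is impossible, since $\lo(\pi')<\hi(\pi)$.
Likewise, $\hi(\pi)<\hi(\pi')$ is impossible, since $\lo(\pi')<\hi(\pi)$.
By symmetry, the two paths have the same $\lo$ and the same $\hi$, and $\lo<\hi$.
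A variable of a level strictly in between would lie on a path that differs from $\pi$ or from $\pi'$, which we have excluded.
This gives (A).
\end{proof}

\begin{theorem}\label{thm:prefix}
Model checking a prefix class is decidable iff no two of its paths overlap.
\end{theorem}
\begin{proof}
Consider the pattern whose comparisons are $\calV$ and the singletons, and suppose that it has a fork at level $i$.
The last path of each walk satisfies $\lo<i\le\hi$.
If these two paths are distinct, they overlap.
If they are equal, this path has $\hi>i$, so it overlaps the path of level $i$ in the comparison of the fork.
Without overlap, the pattern is therefore fork-free and Theorem~\ref{thm:dec} applies.

Now assume an overlap, and take $\pi,\pi',a$ from Lemma~\ref{lem:overlap}.
Dualizing the prefix and negating the body complements the answer, so we may assume $Q_a=\exists$.
We reduce from the tiling problem.
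View the prefix as a game in which Eve chooses the existential strategies and Adam the universal ones, in order.
The actions of the CGS are the variable names, the sets of marks, the tiles, the triples in $\Bad$, the numbers $1$ and $2$, and an idle action.
Every state after $s_0$ stores and shows the last action of each agent.

The body consists of an ordered list of \emph{duties} and a final condition.
Each duty concerns one variable.
If some duty is violated, the owner of the variable with the first violated duty in the list loses.
Otherwise, Eve wins iff the final condition holds.
This is a Boolean combination of the duties and the final condition.
All of them will be LTL properties, since they involve only finite data and bounded time differences.
The list begins with two groups of duties.
\begin{enumerate}
\item[(1)] Every variable plays its own name in the first step.
\item[(2)] Afterwards, every variable idles on each of its paths, except where it has a role below.
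\end{enumerate}
If (1) is met, the paths have pairwise different histories from then on.
A strategy can then behave independently on each path.

In both cases, there are two roles on $\pi$, for a variable $x$ of level $a$ and a later variable $y$.
From the second step on, $y$ spells the code of a cell.
The action of $x$ in the step after the code is its \emph{answer}.
\begin{enumerate}
\item[(3)] On $\pi$, the variable $x$ plays a tile in every step after the first.
\end{enumerate}
The strategy for $x$ defines a map $\tau_x:\nat^2\to D$.
Here $\tau_x(c)$ is the answer when (1) is met, $y$ spells $c$, and the other variables on $\pi$ idle.
If this answer is not a tile, $\tau_x(c)$ is arbitrary.
Eve can realize every map in this way.

\emph{Case (A).}
Let $y$ have level $a+1$.
Let $x',y'$ be variables of $\pi'$ of levels $a,a+1$, with the same roles on $\pi'$ and the same duty (3) for $x'$.
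Let $\tau'$ be the map that $x'$ defines on $\pi'$.
The last duties require $y$ and $y'$ to spell cells $c$ and $c'$.
The final condition is $(c'-c,t,t')\notin\Bad$, where $t,t'$ are the two answers.
If a tiling exists, Eve wins by answering according to it on both paths.
Otherwise, $\tau_x,\tau'$ have a violation $(c,d)$, and Adam wins by spelling $c$ and $c+d$.

\emph{Case (B).}
Let $v$ be a variable of $\pi'$ of level $a+1$. It belongs to Adam.
If $\pi$ has a variable of level $a+2$, let $y=z$ be such a variable and put $\pi''=\pi$.
Otherwise, let $z$ be any variable of level $a+2$, let $\pi''\neq\pi$ be a path that uses it, and let $y$ be a variable of $\pi$ of level $\hi(\pi)>a+2$.
In either case, $z$ belongs to Eve.
The remaining roles and duties are as follows.
\begin{enumerate}
\item[(4)] On $\pi'$, the variable $v$ spells a cell $c$ from the second step on, and then plays some $(d,t_1,t_2)\in\Bad$. Put $c_1=c$ and $c_2=c+d$.
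\item[(5)] On $\pi''$, the variable $z$ plays a number $j$ in the third step after the code of $c$.
\item[(6)] On $\pi$, the variable $y$ spells $c_j$.
\end{enumerate}
The final condition says that the answer of $x$ differs from $t_j$.
The code of $c_j$ is at most one letter longer than that of $c$.
So the number $j$ is played after both the message of $v$ and the answer of $x$.

Suppose that $\tau$ is a tiling. Eve meets her duties in (1)--(3) and chooses $\tau_x=\tau$.
When she chooses $z$, she knows the strategy for $v$.
She simulates $\pi'$ with a correct first step and all variables other than $v$ idle.
If $v$ does not produce a message as in (4), she lets $z$ idle, and Adam violates one of (1), (2), and (4).
Otherwise, there is a $j$ with $\tau(c_j)\ne t_j$, because $(d,\tau(c_1),\tau(c_2))\notin\Bad$.
She lets $z$ play $j$ at the required time, idling before if $z\neq y$.
If she owns $y$, she lets it spell $c_j$.
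If Adam meets (1) and (2), the actual message is the simulated one.
So either Adam violates the first violated duty, or the answer is $\tau(c_j)\ne t_j$.
Eve wins.

Suppose that there is no tiling. Then $\tau_x,\tau_x$ have a violation $(c,d)$.
Adam meets his duties in (1) and (2), and lets $v$ send $c$ and $(d,\tau_x(c),\tau_x(c+d))$.
If he owns $y$, then $\pi''\neq\pi$.
Under (1) and (2), the play $\pi''$ is then determined by $v$ and $z$, which are chosen before $y$.
So, unless Eve violates an earlier duty, Adam knows $j$ and can meet (6).
If no duty is violated, the answer is $\tau_x(c_j)=t_j$.
Adam wins.
\end{proof}

\section{Related Work}

The closest works are \cite{BF24,BF25}.
The guarded translation in Section~\ref{sec:any} follows theirs.
Their guard is a body written to express uniformity, whereas ours is built from an arbitrary given relation.
In \cite{BF24}, HyperSL[SPE] is decided with word automata, and one $\exists\exists\forall\forall$ class, an instance of our case (A), is shown to be undecidable.
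Lemma~\ref{lem:elim} combines elimination of plays by word automata with the tree-automata treatment of strategies in SL \cite{CHP10,MMPV14}.

For HyperLTL synthesis, $\exists^*\forall$ is decidable and $\forall\forall$ is not \cite{FHLST20}; further prefixes with propositional quantifiers are treated in \cite{FHHT20}.
These results concern the traces of a single strategy, and Theorem~\ref{thm:prefix} is a counterpart for arbitrary strategy prefixes.
The name \emph{fork} is borrowed from the information forks of distributed synthesis \cite{FS05}, which are a condition on architectures.
Decidability of hierarchical \SLI{} \cite{BMMRV21} rests on an order between observations.
It does not yield Theorem~\ref{thm:dec} through the encoding of \cite{BF25}, where different paths receive incomparable observations.

Recognizable and regular relations are known to behave differently in the synthesis of uniform strategies \cite{BMP15}.
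In turn-based games with $\omega$-regular preferences, the existence of Nash equilibria is decidable \cite{BGR25}, and non-cooperative rational synthesis is undecidable \cite{BFGR26}.
Subgame-perfect equilibria are decidable for $\omega$-recognizable preferences \cite{BGMR26}.
The undecidability results in this line concern a class of relations, whereas Theorem~\ref{thm:any} applies to each proper relation separately, using the full quantification of SL.
The finite-index criterion in Lemma~\ref{lem:limit} is standard in the study of recognizability \cite{LS19}.
A result in the spirit of Theorem~\ref{thm:any} is known for words: MSO over $\omega$-words becomes undecidable with any non-$\omega$-regular language that has a neutral letter \cite{BKSZ20}.

\section{Conclusion}

Within SL, any one proper relation between traces is enough to simulate imperfect information.
Decidability can be recovered by restricting how plays are arranged, and among binding patterns the absence of forks is exactly the restriction needed.
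Two finer questions remain open.
We do not know whether $\exists^*\forall^*$ sentences of SL$[H]$ are undecidable for every proper $H$.
We have also not classified formulas with several bodies when the quantifier types and profiles are fixed.
Theorem~\ref{thm:dec} applies to them, but a fork need not imply undecidability by our arguments.

\begin{thebibliography}{99}\small

\bibitem{Ber66} R.~Berger. The undecidability of the domino problem. \emph{Memoirs of the AMS} 66, 1966.

\bibitem{BMMRV21} R.~Berthon, B.~Maubert, A.~Murano, S.~Rubin, and M.~Y. Vardi. Strategy logic with imperfect information. \emph{ACM Trans. Comput. Log.} 22(1), 2021.

\bibitem{BF24} R.~Beutner and B.~Finkbeiner. Hyper strategy logic. In \emph{AAMAS}, 2024. arXiv:2403.13741.

\bibitem{BF25} R.~Beutner and B.~Finkbeiner. Strategy logic, imperfect information, and hyperproperties. In \emph{KR}, 2025. arXiv:2510.03952.

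\bibitem{BKSZ20} M.~Boja\'nczyk, E.~Kelmendi, R.~Stefa\'nski, and G.~Zetzsche. Extensions of $\omega$-regular languages. In \emph{LICS}, 2020.

\bibitem{BMP15} L.~Bozzelli, B.~Maubert, and S.~Pinchinat. Uniform strategies, rational relations and jumping automata. \emph{Inf. Comput.} 242, 2015.

\bibitem{BFGR26} V.~Bruy\`ere, E.~Filiot, C.~Grandmont, and J.-F. Raskin. An automata-based approach to games with $\omega$-automatic preferences. arXiv:2602.08549, 2026.

\bibitem{BGMR26} V.~Bruy\`ere, C.~Grandmont, N.~Meunier, and J.-F. Raskin. Subgame perfection in graph games with $\omega$-recognizable preference relations. arXiv:2609.22906, 2026.

\bibitem{BGR25} V.~Bruy\`ere, C.~Grandmont, and J.-F. Raskin. Games with $\omega$-automatic preference relations. arXiv:2503.04759, 2025.

\bibitem{CHP10} K.~Chatterjee, T.~A. Henzinger, and N.~Piterman. Strategy logic. \emph{Inf. Comput.} 208(6), 2010.

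\bibitem{FHHT20} B.~Finkbeiner, C.~Hahn, J.~Hofmann, and L.~Tentrup. Realizing $\omega$-regular hyperproperties. In \emph{CAV}, 2020.

\bibitem{FHLST20} B.~Finkbeiner, C.~Hahn, P.~Lukert, M.~Stenger, and L.~Tentrup. Synthesis from hyperproperties. \emph{Acta Informatica} 57, 2020.

\bibitem{FS05} B.~Finkbeiner and S.~Schewe. Uniform distributed synthesis. In \emph{LICS}, 2005.

\bibitem{GTW02} E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, 2002.

\bibitem{KV99} O.~Kupferman and M.~Y. Vardi. Church's problem revisited. \emph{Bull. Symb. Log.} 5(2), 1999.

\bibitem{LS19} C.~L\"oding and C.~Spinrath. Decision problems for subclasses of rational relations over finite and infinite words. \emph{Discret. Math. Theor. Comput. Sci.} 21(3), 2019.

\bibitem{MMPV14} F.~Mogavero, A.~Murano, G.~Perelli, and M.~Y. Vardi. Reasoning about strategies: On the model-checking problem. \emph{ACM Trans. Comput. Log.} 15(4), 2014.

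\bibitem{PR79} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

\bibitem{Rab69} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Trans. AMS} 141, 1969.

\end{thebibliography}

\end{document}
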